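# Locally Private Smooth Convex Optimization with Private Constraints: Per-Agent Backward Error $\tilde O((d+m)/\epsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that solve an optimization problem together may need to hide their objectives and constraints from everyone else, each at a privacy level of its own choosing. We give a broadcast protocol for smooth convex programs on a bounded public domain whose entire transcript is purely $\epsilon_i$-differentially private for each agent $i$. It hides changes that are small up to second derivatives. For quadratic and conic programs, these are changes of all coefficient matrices in spectral norm.

On a feasible problem, with high probability, the output is an *exact* solution of a nearby problem. The data of an agent with $d_i$ variables and $m_i$ constraints move by $\tilde O((d_i+m_i)/\epsilon_i)$ adjacency radii. The network size, the scale of the data and the other agents' privacy levels enter only through logarithms. No strong convexity, constraint qualification or bound on the sensitivity of the solution is needed.

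For $m_i=O(d_i)$, the bound is optimal up to logarithms in the worst case, even with a trusted curator. Perturbing the data once and then solving can be forced to make an error of order $d_i^2/\epsilon_i$.

## I. Introduction

In an energy or traffic network, much of what a participant wants to hide lies in its constraints. They describe its capacity, its dynamics and the way its equipment is used. Distributed algorithms keep these data local, but the messages exchanged over many iterations can reveal them.

Dobbe, Pu, Zhu, Ramchandran and Tomlin [1] proposed that every agent protect its own objective and constraints at its own level $\epsilon_i$. Their main example is a quadratic program with private data $(H_i,h_i,C_i,c_i)$. In each of $K$ iterations, agent $i$ solves a local problem and adds noise of scale $\Theta_iK/\epsilon_i$, where $\Theta_i$ is the worst-case sensitivity of the local solution. The variances of all agents then draw on a shared privacy budget.

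This approach leaves three difficulties.

- The noise grows linearly with the number of iterations.
- The accuracy guarantee is collective, so it does not shield one agent from the noise of another.
- When $C_i$ is private, $\Theta_i$ need not shrink with the change being hidden. The minimizer of $(x-1)^2$ subject to $cx\le0$ is $1$ for $c=0$ and is $0$ for every $c>0$.

This paper shows that all three can be removed at once, with an error that is nearly linear in each agent's own dimension.

### Related Work

Message-perturbing methods protect objectives [2] or structured constraints [3] by bounding the sensitivity of local updates. Recent work gives pure privacy over an infinite horizon when adjacent objectives differ by an affine function [4]. These sensitivity bounds do not cover general private constraint matrices.

A second approach perturbs the objective [5], the right-hand side [6] or all coefficients [7] once, and then solves the perturbed problem. Under pure privacy, this pays for every entry of a matrix, as Theorem III.7(c) makes precise.

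With a trusted curator, Hsu et al. [8] solve linear programs with low-sensitivity coefficients. The works [9], [10] hide the presence of an entire constraint and may drop some constraints, which is a different problem. Objective perturbation [11] and inverse-sensitivity mechanisms [12] let a curator return a solution of a nearby instance, as we do without one. Optimal private saddle-point methods are known under approximate privacy [13]. Purification [14] converts approximate privacy into pure privacy, but at a cost that grows with the dimension of what is released. Here that would be the whole transcript.

Several of our ingredients are known:

- Gradient differences are privatized in [15], [16], and with noise proportional to the step length in [17].
- A proximal term absorbs such noise in variance reduction for games [18].
- Nested reference points appear in [19], and geometrically weighted proximal terms in [20].
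- Our regularizer adapts Sherman's [21], viewed as in [22].
- The correction step is Tseng's [23].
- The noise distribution and the packing arguments follow [24].

### Contributions

Let $\tau_i$ be the size of the change that agent $i$ wants to hide, and put
$$\alpha_i=\tau_i(d_i+m_i)/\epsilon_i .$$
This is the error of privately releasing a single vector of length $d_i+m_i$.

We show that a feasible smooth convex program on a bounded domain can be solved with backward error $\tilde O(\alpha_i)$ for all agents simultaneously, with high probability (Theorem III.6). Agent $i$'s constraints are violated by $\tilde O(\alpha_i)$, and the excess cost is $\tilde O(\sum_i\alpha_i)$. Neither bound involves the Lagrange multipliers. We also prove lower bounds that match up to logarithms when $m_i=O(d_i)$ (Theorem III.7). To our knowledge, no earlier purely private protocol without a curator has error nearly linear in the dimension for private constraint matrices.

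The new mechanism runs proximal terms on all dyadic time scales at once. Level $\ell$ makes $2^\ell$ releases, each with a share $2^{-\ell}$ of that level's privacy allowance. Its noise is $2^\ell$ times a public step length, and a proximal term of weight proportional to $2^\ell$ absorbs it. Each level therefore costs the same amount of privacy, and there are logarithmically many levels.

## II. Preliminaries and Problem Statement

Norms are Euclidean for vectors and spectral for matrices. There are $M$ agents and a global variable $v$ in a public compact convex set $\mathcal V$. Agent $i$ depends on $x_i=E_iv\in\mathbb R^{d_i}$. The public matrices $E_i$ have no common kernel and are scaled so that $\|E_iv\|\le1$ on $\mathcal V$. Each $K_i\subseteq\mathbb R^{m_i}$ is a public closed convex cone with dual cone $K_i^*$.

**Problem II.1 (Distributed Optimization).**
$$\mathrm{OPT}=\min_{v\in\mathcal V}\ \sum_{i=1}^M f_i(E_iv)\quad\text{s.t.}\quad g_i(E_iv)\in-K_i,\quad i=1,\dots,M.$$

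The private data of agent $i$ are $\mathcal P_i=(f_i,g_i)$. Both functions are continuously differentiable on the unit ball. The function $f_i$ is convex, and so is $\langle y,g_i(\cdot)\rangle$ for every $y\in K_i^*$.

**Problem II.2 (Distributed Quadratic Problem).** This is the case
$$f_i(x)=\tfrac12x^TH_ix+h_i^Tx,\qquad g_i(x)=C_ix-c_i,\qquad H_i\succeq0 .$$

Taking $K_i=\mathbb R^{m_i}_+$ gives the constraints in [1]. Other cones give equality, second-order cone and semidefinite constraints.

### A. Local Differential Privacy

For $q=(x,p)$ with $\|x\|\le1$ and $\|p\|\le1$, define the *response*
$$\Phi_i(q)=\big(\nabla f_i(x),\ \nabla g_i(x)^Tp,\ g_i(x)\big)\in\mathbb R^{n_i},\qquad n_i=2d_i+m_i,$$
where $\nabla g_i$ is the Jacobian. We write $s^{(1)},s^{(2)},s^{(3)}$ for the three blocks of a vector $s\in\mathbb R^{n_i}$.

**Definition II.3 (Adjacency).** Data $\mathcal P_i,\mathcal P_i'$ are adjacent if $\Phi_i-\Phi_i'$ is bounded in norm by $\tau_i$ and is $\tau_i$-Lipschitz.

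**Definition II.4 (Local Differential Privacy).** A protocol is $(\epsilon_1,\dots,\epsilon_M)$-private if, for each $i$, replacing $\mathcal P_i$ by adjacent data changes the probability of any set of transcripts by a factor of at most $e^{\epsilon_i}$.

The transcript contains the messages of all agents, so this implies the definition in [1]. The numbers $\tau_i,\epsilon_i>0$ are public. The following assumption is used for accuracy only.

**Assumption II.5 (Feasibility and Scale).** Problem II.1 is feasible. For a public $B$, every $\Phi_i$ is $B$-Lipschitz and $\|\nabla f_i\|\le B$.

Since $\Phi_i^{(2)}(x,0)=0$, the assumption also gives $\|\Phi_i^{(2)}\|\le B$.

## III. Main Results

### A. Differentially Private Distributed Optimization

**Parameters.** Fix a failure probability $\beta\in(0,1/2]$ and an integer $\Lambda$ with
$$2^\Lambda\ \ge\ \frac{M\,(B+\max_i\alpha_i)}{\beta\,\min_i\alpha_i}. \tag{1}$$
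Let $\kappa$ be a sufficiently large absolute integer constant. The symbol $\lesssim$ hides absolute constants that do not depend on $\kappa$. Set
$$T=\kappa\Lambda,\qquad\theta=T^{-2},\qquad\sigma_i=6T^2\alpha_i,\qquad a_i=24\kappa T^5\alpha_i .$$
Let $L$ be the least integer with
$$\theta2^L\ge\kappa\,(1+B/\min_ia_i). \tag{2}$$
By (1), $B+a_i\le2^\Lambda a_i$. Hence $2^L\le2\kappa T^22^\Lambda$, and $L+1\le T$ for large $\kappa$.

**States.** A state $z$ consists of $v$ and, for each agent, a multiplier $y_i$ and a scalar weight $w_i$. States lie in the compact convex set
$$\mathcal Z=\{z:\ v\in\mathcal V,\ \ y_i\in K_i^*,\ \ \|y_i\|\le w_i,\ \ 1\le w_i\le2^\Lambda\}.$$
Put $p_i=y_i/w_i$, $q_i(z)=(x_i,p_i)$ and $\Phi_i(z)=\Phi_i(q_i(z))$. Agents are thus queried at bounded points, however large the multipliers are. In particular, $\|q_i(z)-q_i(z')\|\le3$ for all states.

Define the regularizer and its Bregman divergence by
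$$r(z)=\sum_ia_i\big(w_i\|q_i(z)\|^2+26\,w_i\ln w_i\big),$$
$$V(z,z')=r(z)-r(z')-\langle\nabla r(z'),z-z'\rangle .$$
Lemma III.3 shows that $r$ is strictly convex on $\mathcal Z$.

For $s=(s_1,\dots,s_M)$ with $s_i\in\mathbb R^{n_i}$, define the vector $J(z,s)$ by
$$\langle J(z,s),z'\rangle=\sum_i\Big(\langle s_i^{(1)}+w_is_i^{(2)},x_i'\rangle-\langle s_i^{(3)},y_i'\rangle\Big).$$
Then $J(z,\Phi(z))$ is the saddle-point operator of the Lagrangian of Problem II.1. It is therefore monotone on $\mathcal Z$.

**Messages.** In a call $\mathrm{Rel}(z,z',k)$, each agent $i$ broadcasts
$$\Phi_i(z)-\Phi_i(z')+k\,\sigma_i\,\|q_i(z)-q_i(z')\|\,\zeta .$$
Here and below, $\zeta\in\mathbb R^{n_i}$ is a fresh private noise vector with density proportional to $e^{-n_i\|\zeta\|}$.

---

**Algorithm 1: Private multilevel proximal method**

All minimizations are over $\mathcal Z$.

**Initialize.** Let the anchor $b$ be a public state with $y_i=0$ and $w_i=1$. Each agent broadcasts $S_i=\Phi_i(b)+\sigma_i\zeta$.

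**Repeat the following phase $T$ times.**

1. Set the centers $\bar z^0=\dots=\bar z^L=b$. Run Steps 2–5 for $t=0,\dots,2^L-1$, and then Step 6.
2. For each $1\le\ell\le L$ such that $2^{L-\ell}$ divides $t$, set $R^\ell=\mathrm{Rel}(\bar z^\ell,\bar z^{\ell-1},2^\ell)$. Put $s=S+R^1+\dots+R^L$.
3. Compute
$$z^t=\arg\min_z\ \langle J(\bar z^L,s),z\rangle+r(z)+\theta\sum_{\ell=0}^L2^\ell\,V(z,\bar z^\ell).$$
4. Set $R=\mathrm{Rel}(z^t,\bar z^L,2^L)$ and $\Omega=J(z^t,s+R)-J(\bar z^L,s)$. Replace $\bar z^L$ by
$$z^+=\arg\min_z\ \langle\Omega,z\rangle+\theta2^L\,V(z,z^t).$$
5. For each $0\le\ell<L$ such that $2^{L-\ell}$ divides $t+1$, replace $\bar z^\ell$ by
$$\arg\min_z\sum_{j=t+1-2^{L-\ell}}^{t}V(z,z^j).$$
6. Add $\mathrm{Rel}(\bar z^0,b,1)$ to $S$, and set $b=\bar z^0$.

**Output** $\hat z=(\hat v,\hat y,\hat w)=\arg\min_z\ \langle J(b,S),z\rangle+r(z)$.

---

Each minimization is a convex program in public data, which we assume is solved exactly. An untrusted operator, or each agent, can do this. The number of broadcast rounds is
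$$O(T2^L)=O(\Lambda^3+B/\min_i\alpha_i).$$

### B. Privacy Analysis

**Theorem III.1 (Local Differential Privacy).** Algorithm 1 is $(\epsilon_1,\dots,\epsilon_M)$-private, whether or not Assumption II.5 holds.

The proof is in the Supplementary Material.

### C. Sensitivity Calculation

No sensitivity of an optimizer has to be computed. For quadratic problems, adjacency can be read off from the coefficients.

**Lemma III.2 (Sensitivity for Problem II.2).** If each of $H_i,h_i,C_i,c_i$ changes by at most $\tau_i/3$ in norm, then the old and new data are adjacent.

*Proof.* The response is $(H_ix+h_i,\ C_i^Tp,\ C_ix-c_i)$. Its change has norm at most $\sqrt{4+1+4}\,\tau_i/3$ and Lipschitz constant at most $\sqrt2\,\tau_i/3$. ∎

Multiplying $g_i$ by a positive constant does not change the problem. An agent can therefore choose separate radii for its objective and its constraints. Weighted sums of norms, as used in [1], are covered in the same way.

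### D. Convergence Properties of the Algorithm

For states $z,z'$, write $q_i,q_i'$ for their query points, and define
$$D_i(z,z')=\big\|\sqrt{w_i}\,(q_i,1)-\sqrt{w_i'}\,(q_i',1)\big\|,\qquad D^2=\sum_ia_iD_i^2,$$
$$\Delta_i(z,z')=\max(w_i,w_i')\,\|q_i-q_i'\|+|w_i-w_i'| .$$
The function $D$ is a metric. The next three lemmas are proved in the Supplementary Material.

**Lemma III.3 (Geometry).** The following hold for all $z,z',u,u'\in\mathcal Z$.

(a) $D^2(z,z')\lesssim V(z,z')\lesssim\Lambda D^2(z,z')$, and
$$\sum_ia_i|w_i-w_i'|\,\|x_i-x_i'\|\le V(z,z').$$

(b) $\Delta_i(z,z')\lesssim2^{\Lambda/2}D_i(z,z')$, and
$$\|q_i(u)-q_i(u')\|\,\Delta_i(z,z')\lesssim D_i^2(z,u)+D_i^2(z,u')+D_i^2(z,z').$$

(c) For every $s$,
$$|\langle J(z,s),z-z'\rangle|\lesssim\sum_i\|s_i\|\,\Delta_i(z,z'),$$
$$|\langle J(z,s)-J(z',s),u-u'\rangle|\le\sum_i\|s_i^{(2)}\|\,\Delta_i(z,z')\,\|q_i(u)-q_i(u')\|.$$

The noise accumulated in $S$ is never removed. We treat it as part of the problem being solved. Call $\xi=(\xi_i)$ *admissible* if $\|\xi_i\|\le a_i$ for all $i$, and put
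$$G_\xi(z)=J(z,\Phi(z)+\xi)+\nabla r(z).$$
A *$\xi$-equilibrium* is a state $u$ with $\langle G_\xi(u),z-u\rangle\ge0$ for all $z\in\mathcal Z$.

**Lemma III.4 (Equilibria Solve Nearby Problems).** Let Assumption II.5 hold and let $\xi$ be admissible. There is a unique $\xi$-equilibrium $u=u(\xi)$, and
$$\langle G_\xi(z),z-u\rangle\ge V(u,z)\qquad\text{for all }z\in\mathcal Z. \tag{3}$$
Its components $(v,y)$ satisfy the KKT conditions of Problem II.1 with data
$$\tilde f_i(x)=f_i(x)+\delta h_i^Tx,\qquad\tilde g_i(x)=g_i(x)+\delta C_ix-\delta c_i, \tag{4}$$
where $\|\delta h_i\|+\|\delta C_i\|+\|\delta c_i\|\lesssim\Lambda a_i$. Moreover,
$$\sum_if_i(E_iv)\le\mathrm{OPT}+9\sum_ia_i .$$

Let $\mathcal E$ be the event that every noise vector $\zeta$ has norm at most $4T$. Conditionally on $\mathcal E$, these vectors are still independent and symmetric.

**Lemma III.5 (Contraction).** Let Assumption II.5 hold, and condition on $\mathcal E$. At the start and end of every phase, $\xi=S-\Phi(b)$ satisfies $\|\xi_i\|\le a_i/2$. If a phase takes $(b,\xi)$ to $(b',\xi')$, then, given everything that happened before that phase,
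$$\mathbb E\,D^2\big(b',u(\xi')\big)\le\tfrac12D^2\big(b,u(\xi)\big).$$

**Theorem III.6 (Per-Agent Backward Error).** There is an absolute constant $C$ such that, under Assumption II.5, the following hold together with probability at least $1-\beta$.

(a) The output $\hat v$ is an exact minimizer, with multipliers $\hat y$, of Problem II.1 with data of the form (4), where
$$\|\delta h_i\|+\|\delta C_i\|+\|\delta c_i\|\ \le\ C\Lambda^6\,\frac{\tau_i(d_i+m_i)}{\epsilon_i}\qquad\text{for every }i .$$

(b) $\operatorname{dist}\big(g_i(E_i\hat v),-K_i\big)\le C\Lambda^6\alpha_i$ for every $i$.

(c) $\sum_if_i(E_i\hat v)\le\mathrm{OPT}+C\Lambda^5\sum_i\alpha_i$.

The public constraint $\hat v\in\mathcal V$ always holds.

*Proof.* We show that, with probability at least $1-\beta$, the state $\hat z$ is a $\hat\xi$-equilibrium for an admissible $\hat\xi$. Lemma III.4 then gives (a) and (c). Part (b) follows from (a) because $\|E_i\hat v\|\le1$.

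*The noise is bounded.* The norm $\|\zeta\|$ has a Gamma distribution with shape $n_i$ and mean $1$. Hence
$$\mathbb E\,e^{\|\zeta\|/2}=(1-1/(2n_i))^{-n_i}\le2 .$$
At most $MT2^{L+3}$ noise vectors are drawn. Since $M\le\beta2^\Lambda$ and $L\le T$, for large $\kappa$ we have
$$\Pr(\mathcal E^c)\le MT2^{L+4}e^{-2T}\le\beta/2 .$$
Condition on $\mathcal E$ from now on.

*The anchor converges.* Let $b,S,\xi$ be the final values, and put $u=u(\xi)$. Any two states satisfy $D^2\le12\cdot2^\Lambda\sum_ia_i$. By Lemma III.5, Markov's inequality and (1), with conditional probability at least $1-\beta/2$,
$$D^2(b,u)\lesssim2^{2\Lambda-T}\min_ia_i. \tag{5}$$

*The output is close to the anchor.* Add the optimality conditions of $\hat z$ and $u$, and use Lemma III.3(a). This gives
$$D^2(\hat z,u)\lesssim\big\langle J(u,\Phi(u)-\Phi(b))+J(u,S)-J(b,S),\ \hat z-u\big\rangle .$$
Since $\|S_i^{(2)}\|\le B+a_i\le2^\Lambda a_i$, Lemma III.3(b,c) bounds the right side by a constant times
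$$\sum_i(B+a_i)\,\Delta_i(u,b)\,\Delta_i(u,\hat z)\lesssim4^\Lambda D(u,b)\,D(u,\hat z).$$
Thus $D(\hat z,b)\lesssim4^\Lambda D(u,b)$. Together with (5) and Lemma III.3(b), this gives
$$\Delta_i(\hat z,b)\lesssim2^{4\Lambda-T/2}\qquad\text{for every }i .$$

*The output is an exact equilibrium.* Let $w_i(b)$ be the weights of $b$, and define
$$\hat\xi_i=\Big(S_i^{(1)},\ \frac{w_i(b)}{\hat w_i}S_i^{(2)},\ S_i^{(3)}\Big)-\Phi_i(\hat z).$$
Then $J(\hat z,\Phi(\hat z)+\hat\xi)=J(b,S)$. So the optimality condition defining $\hat z$ says exactly that $\hat z$ is a $\hat\xi$-equilibrium. Finally,
$$\|\hat\xi_i-\xi_i\|\le(B+a_i)\,\Delta_i(\hat z,b)\lesssim2^{5\Lambda-T/2}a_i .$$
For large $\kappa$ the left side is at most $a_i/2$, so $\hat\xi$ is admissible. ∎

The same proof gives two extensions.

*Monotone games.* The gradients $\nabla f_i$ may be replaced by any maps $F_i$ for which $v\mapsto\sum_iE_i^TF_i(E_iv)$ is monotone. Parts (a) and (b) remain true, with $\hat v$ an exact solution of the perturbed variational inequality.

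*Gaussian noise.* The accuracy proof uses only that the noise is independent and symmetric, with $\mathbb Ee^{\|\zeta\|/2}\le2$. This holds for $\zeta\sim N(0,I/n_i)$. Redefine $\alpha_i=\tau_i\sqrt{(d_i+m_i)/\rho_i}$. A release with factor $k$ is then $n_i\tau_i^2/(2k^2\sigma_i^2)$-zero-concentrated differentially private [25], and these amounts sum to at most $\rho_i$. The backward error is $C\Lambda^6\alpha_i$ for the new $\alpha_i$.

### E. Lower Bounds

**Theorem III.7 (Optimality).** Let $d_i\ge2$ and $\epsilon_i\le1$, and put $\mu_i=\min\{B,\ d_i\tau_i/\epsilon_i\}$. There is an absolute constant $c>0$ for which the following hold. All instances below are linear and satisfy Assumption II.5. Parts (a) and (b) apply even to a trusted curator who releases only a private point of $\mathcal V$.

(a) Suppose $E_i\mathcal V$ is the unit ball and $K_i=\mathbb R^{m_i}_+$ with $m_i\ge1$. Every private mechanism has an instance on which it violates agent $i$'s constraints by at least $c\mu_i$ with probability at least $1/2$.

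(b) Suppose $\mathcal V$ is a product of unit balls and $E_i$ selects the $i$th factor. Every private mechanism has an instance on which its excess cost is at least $c\sum_i\mu_i$ with probability at least $1/3$.

(c) Consider two agents on the unit ball of $\mathbb R^{2d}$, $d\ge2$, each with $d$ equality constraints. Suppose agent 1 takes part only through one $\epsilon_1$-private message that does not depend on agent 2's data. If both violations are at most $\eta$ with probability at least $0.9$ on every instance, then
$$\eta\ge c\min\{B,\ d^2\tau_1/\epsilon_1\}.$$

The proof is in the Supplementary Material. Backward error dominates violation, so part (a) also bounds the backward error from below. Theorem III.6 is therefore optimal up to logarithms when $m_i=O(d_i)$ and $\alpha_i\le B$. Part (c) shows that interaction is necessary to reach it.

## IV. Application: Distributed Optimal Power Flow

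### A. Private Information in Multi-Period Dispatch

Consider the radial feeder of [1] over $d$ periods. Aggregator $i$ chooses a schedule $x_i\in\mathbb R^d$. With losses neglected, the flow on a branch is the sum of the downstream net loads. We take the uncontrollable loads to be public, and place the branch limits and public equipment ratings in $\mathcal V$.

Each aggregator keeps a quadratic cost and a feasibility model $C_ix_i\le c_i$ private. Suppose the model has $O(d)$ rows, describing for example power, ramping and temperature limits. The matrix $C_i$ may be dense.

### B. Interpreting Trade-offs

Algorithm 1 always respects the branch limits, and the backward error of aggregator $i$ is $\tilde O(d\tau_i/\epsilon_i)$. A margin of this size also makes its private limits hold exactly.

**Corollary IV.1 (Exact Feasibility).** Let $K_i=\mathbb R_+^{m_i}$, and tighten every constraint of agent $i$ by $C\Lambda^6\alpha_i$. Suppose the tightened problem satisfies Assumption II.5, and run Algorithm 1 on it. With probability at least $1-\beta$, the output satisfies all original constraints. Its cost exceeds the tightened optimum by at most $C\Lambda^5\sum_i\alpha_i$.

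*Proof.* A public shift of $g_i$ changes neither adjacency nor $B$. Apply Theorem III.6(b,c). ∎

The gain over one-time perturbation arises when an agent has many more private parameters than variables and constraints. In the single-period example of [1], each agent has only a few parameters, and perturbing them directly is simpler.

## V. What Remains of the Privacy Budget?

For feasibility, there is almost nothing to share. Once $\Lambda$ is fixed from the allowed range of privacy levels, the bound on agent $i$'s violation depends only on its own choices.

For cost, the condition
$$\sum_i\frac{\tau_i(d_i+m_i)}{\epsilon_i}\le\frac{\mathcal S}{C\Lambda^5}$$
guarantees excess cost at most $\mathcal S$ with probability at least $1-\beta$. Theorem III.7(b) shows that, in the regime described after that theorem, the condition is necessary up to logarithms on some networks. It may be conservative when many agents share the same variables.

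Each term involves one agent only. An operator can therefore cover the guaranteed excess cost by posting the charge $C\Lambda^5\alpha_i$ to agent $i$, without collecting bids.

## VI. Conclusions and Future Work

Agents can hide smooth convex objectives and constraints under pure local privacy and still solve a nearby problem exactly. Up to logarithms, each agent's data move only as far as its own privacy level would move one vector of length $d_i+m_i$.

The result has limits. We do not know whether the dependence on $m_i$ is necessary when $m_i\gg d_i$. Adjacency must control second derivatives, so arbitrary convex sets that are close in Hausdorff distance are not covered. The protocol uses broadcasts and global computations on public data. The constants and powers of $\Lambda$ are large, and would need to be reduced for practical use.

## VII. Supplementary Material

### A. Proof of Theorem III.1

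Fix agent $i$ and adjacent data. Given the preceding transcript, all states are fixed. The next messages of the other agents then have the same law under both inputs.

Consider a call $\mathrm{Rel}(z,z',k)$, and put $\eta=\|q_i(z)-q_i(z')\|$. If $\eta=0$, agent $i$ sends zero under both inputs. Otherwise the means of its two possible messages differ by at most $\tau_i\eta$, and the noise is $k\sigma_i\eta\zeta$. The logarithm of the ratio of their densities is therefore at most $n_i\tau_i/(k\sigma_i)$. The initial message obeys the same bound with $k=1$.

In one phase, each of the $L$ levels of Step 2 makes $2^\ell$ calls with $k=2^\ell$. Step 4 makes $2^L$ calls with $k=2^L$, and Step 6 makes one call with $k=1$. Multiplying the conditional density ratios bounds the total privacy loss by
$$\big(1+T(L+2)\big)\frac{n_i\tau_i}{\sigma_i}\le3T^2\cdot\frac{2(d_i+m_i)\tau_i}{6T^2\alpha_i}=\epsilon_i .\qquad∎$$

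### B. Proofs of Lemmas

**Proof of Lemma III.3.** Consider one agent and drop its index. Write
$$W=\max(w,w'),\qquad\eta=\|q-q'\|\le3,\qquad\omega=|w-w'| .$$

(a) The agent's term of $V(z,z')$, divided by $a$, equals
$$V_0=w\eta^2+2(w-w')\langle x',x-x'\rangle+26\,\mathrm{kl},$$
where
$$\mathrm{kl}=w\ln\frac w{w'}-w+w'=\int_{w'}^w\frac{w-t}{t}\,dt\ \ge\ \frac{\omega^2}{2W}.$$
Use $w\eta^2\ge W\eta^2-3\omega\eta$ and $5\omega\eta\le W\eta^2/2+25\omega^2/(2W)$. This gives
$$V_0\ge\tfrac12\big(W\eta^2+\omega^2/W\big)\ge\omega\eta .$$

For the upper bound there are two cases. If $\min(w,w')\ge W/2$, then $\mathrm{kl}\le\omega^2/W$. Otherwise $\omega\ge W/2$, and $\mathrm{kl}\le(1+\Lambda)W\le4(1+\Lambda)\omega^2/W$. Hence $V_0\lesssim\Lambda(W\eta^2+\omega^2/W)$.

Next, since $\|q\|,\|q'\|\le\sqrt2$,
$$\frac{\omega^2}{4W}\le(\sqrt w-\sqrt{w'})^2\le\frac{\omega^2}W,\qquad\Big|\|\sqrt w\,q-\sqrt{w'}q'\|-\sqrt W\eta\Big|\le\sqrt2\,|\sqrt w-\sqrt{w'}| .$$
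So $D_i^2$ and $W\eta^2+\omega^2/W$ agree up to absolute constants. Summing over agents proves (a).

(b) The same equivalence gives $\Delta_i=W\eta+\omega\lesssim\sqrt W\,D_i$. The first claim follows from $W\le2^\Lambda$. For the second, note that
$$\sqrt W\le\sqrt w+D_i(z,z'),\qquad\sqrt w\,\|q(u)-q(u')\|\lesssim D_i(z,u)+D_i(z,u').$$
Since $\|q(u)-q(u')\|\le3$, we obtain
$$\|q(u)-q(u')\|\,\Delta_i(z,z')\lesssim\big(D_i(z,u)+D_i(z,u')+D_i(z,z')\big)\,D_i(z,z'),$$
which implies the claim.

(c) Each of $\|x-x'\|$, $w\|x-x'\|$ and $\|y-y'\|$ is at most $\Delta_i(z,z')$. This gives the first bound. In the second, the agent contributes exactly $(w-w')\langle s^{(2)},x(u)-x(u')\rangle$. ∎

**Proof of Lemma III.4.** A continuous map on a nonempty compact convex set has a solution to its variational inequality [26, Corollary 2.2.5]. So an equilibrium $u$ exists. By monotonicity of $J(z,\Phi(z))$ and Lemma III.3(a),
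$$\begin{aligned}
\langle G_\xi(z)-G_\xi(u),z-u\rangle&\ge V(z,u)+V(u,z)-\sum_ia_i|w_i(z)-w_i(u)|\,\|x_i(z)-x_i(u)\|\\
&\ge V(u,z).
\end{aligned}$$
This proves (3) and uniqueness.

Write $u=(v,y,w)$. The gradient of agent $i$'s term of $r$ with respect to $(x_i,y_i,w_i)$ is $a_i(2w_ix_i,\,2p_i,\,\gamma_i)$, where
$$\gamma_i=\|x_i\|^2-\|p_i\|^2+26(1+\ln w_i),\qquad25\le\gamma_i\lesssim\Lambda .$$
Put
$$\varrho_i=\xi_i^{(1)}+w_i\xi_i^{(2)}+2a_iw_ix_i,\qquad\chi_i=g_i(x_i)+\xi_i^{(3)}-2a_ip_i .$$
Then $\|\varrho_i\|\le4a_iw_i$ and $\|\chi_i-g_i(x_i)\|\le3a_i$. The equilibrium condition says that, for all $z'\in\mathcal Z$,
$$\sum_i\Big(\langle\nabla f_i(x_i)+\nabla g_i(x_i)^Ty_i+\varrho_i,\,x_i'-x_i\rangle-\langle\chi_i,\,y_i'-y_i\rangle+a_i\gamma_i(w_i'-w_i)\Big)\ge0. \tag{6}$$

*Weights and cost.* Since $\gamma_i>0$, varying $w_i$ alone in (6) shows that $w_i=\max(1,\|y_i\|)$.

Let $v^*$ be any feasible point of Problem II.1, and take $z'=(v^*,0,\mathbf 1)$. Convexity and feasibility give
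$$\langle y_i,\ \nabla g_i(x_i)(x_i-x_i^*)-g_i(x_i)\rangle\ge-\langle y_i,g_i(x_i^*)\rangle\ge0 .$$
Also $|\langle\varrho_i,x_i-x_i^*\rangle|\le8a_iw_i$, $\langle\xi_i^{(3)},y_i\rangle\le a_iw_i$ and $\langle p_i,y_i\rangle\ge0$. Hence (6) yields
$$\sum_i\langle\nabla f_i(x_i),x_i-x_i^*\rangle+16\sum_ia_iw_i\le25\sum_ia_i .$$
For optimal $v^*$, convexity of the $f_i$ and $w_i\ge1$ give the cost bound. The same inequality gives $16a_iw_i\le25\sum_ja_j+2MB$. By (1) and $\beta\le1/2$, it follows that $w_i<2^\Lambda$.

*Complementarity.* Take $y_i'\in K_i^*$ near $y_i$, and set $w_i'=\max(1,\|y_i'\|)$. This choice is allowed because $w_i<2^\Lambda$, and it satisfies $|w_i'-w_i|\le\|y_i'-y_i\|$. By (6), $y_i$ minimizes the convex function
$$y'\mapsto-\langle\chi_i,y'\rangle+a_i\gamma_i\|y'-y_i\|$$
on $K_i^*$. So there is a vector $\nu_i$ in the normal cone of $K_i^*$ at $y_i$ with $\|\chi_i-\nu_i\|\le a_i\gamma_i$. Membership in this normal cone means that $\nu_i\in-K_i$ and $\langle\nu_i,y_i\rangle=0$.

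*The nearby problem.* Choose the perturbation as follows.

- If $w_i=1$, set $\delta h_i=\varrho_i$ and $\delta C_i=0$.
- Otherwise $\|y_i\|=w_i$. Set $\delta h_i=0$ and $\delta C_i=y_i\varrho_i^T/w_i^2$.

In both cases $\delta h_i+\delta C_i^Ty_i=\varrho_i$ and $\|\delta h_i\|+\|\delta C_i\|\le4a_i$. Set $\delta c_i=g_i(x_i)+\delta C_ix_i-\nu_i$, which has norm at most $(7+\gamma_i)a_i$.

Then $\tilde g_i(x_i)=\nu_i$, so feasibility and complementarity hold for the data (4). Varying only $v$ in (6) gives stationarity over $\mathcal V$. The perturbation is affine, so the perturbed problem is convex and these conditions imply optimality. ∎

**Proof of Lemma III.5.** On $\mathcal E$, every noise vector of agent $i$ satisfies
$$\sigma_i\|\zeta\|\le4T\sigma_i=\theta a_i/\kappa. \tag{7}$$
The vector $\xi_i$ is the initial noise plus at most $T$ noises from Step 6. Hence
$$\|\xi_i\|\le(1+3T)\theta a_i/\kappa\le a_i/2 .$$
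Fix a phase, and put $u=u(\xi)$. This state is determined before the phase starts.

*One iteration.* Consider time $t$. Write $z=z^t$, and let $\bar z^\ell$ be the centers used in Step 3. Let $e^\ell$ and $e$ be the noise in $R^\ell$ and $R$.

The message $R^\ell$ is renewed whenever $\bar z^\ell$ or $\bar z^{\ell-1}$ has changed, and $\bar z^0=b$. The responses therefore telescope:
$$s=\Phi(\bar z^L)+\xi+\sum_{\ell=1}^Le^\ell,\qquad s+R=\Phi(z)+\xi+\sum_{\ell=1}^Le^\ell+e .$$
Test the optimality conditions of Steps 3 and 4 at $u$, and apply the identity
$$\langle\nabla r(z)-\nabla r(z'),z-u\rangle=V(u,z)+V(z,z')-V(u,z').$$
Adding the two resulting inequalities gives
$$\begin{aligned}
&\langle G_\xi(z),z-u\rangle+\sum_{\ell=1}^L\langle J(z,e^\ell),z-u\rangle+\langle J(z,e),z-u\rangle\\
&\qquad\le\ A_t+\langle\Omega,z-z^+\rangle-\theta\sum_{\ell=0}^L2^\ell V(z,\bar z^\ell)-\theta2^LV(z^+,z),
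\end{aligned} \tag{8}$$
where
$$A_t=\theta\sum_{\ell=0}^{L-1}2^\ell\big[V(u,\bar z^\ell)-V(u,z)\big]+\theta2^L\big[V(u,\bar z^L)-V(u,z^+)\big].$$

*The correction term.* Put $\Gamma_i=7\theta2^La_i/\kappa$. By (2) and (7),
$$\|s_i^{(2)}\|\le B+a_i+6\cdot2^L\theta a_i/\kappa\le\Gamma_i,\qquad\|R_i\|\le\Gamma_i\|q_i(z)-q_i(\bar z^L)\| .$$
Write $\Omega=J(z,R)+[J(z,s)-J(\bar z^L,s)]$. Parts (c), (b) and (a) of Lemma III.3, in that order, give
$$\begin{aligned}
|\langle\Omega,z-z^+\rangle|&\lesssim\sum_i\Gamma_i\Big(\|q_i(z)-q_i(\bar z^L)\|\,\Delta_i(z,z^+)+\Delta_i(z,\bar z^L)\,\|q_i(z)-q_i(z^+)\|\Big)\\
&\lesssim\frac{\theta2^L}\kappa\big(V(z,\bar z^L)+V(z^+,z)\big).
\end{aligned} \tag{9}$$

*The noise terms.* The term $\langle J(z,e),z-u\rangle$ has mean zero, because $e$ is symmetric and is drawn after $z$ is computed. Likewise $\langle J(\bar z^\ell,e^\ell),\bar z^\ell-u\rangle$ has mean zero, because $\bar z^\ell$ and $\bar z^{\ell-1}$ are fixed before $e^\ell$ is drawn.

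The difference between $\langle J(z,e^\ell),z-u\rangle$ and this last term is
$$X_\ell=\langle J(z,e^\ell),z-\bar z^\ell\rangle+\langle J(z,e^\ell)-J(\bar z^\ell,e^\ell),\bar z^\ell-u\rangle .$$
By (7) and Lemma III.3(c,b),
$$\begin{aligned}
|X_\ell|&\lesssim\frac{\theta2^\ell}\kappa\sum_ia_i\|q_i(\bar z^\ell)-q_i(\bar z^{\ell-1})\|\,\Delta_i(z,\bar z^\ell)\\
&\lesssim\frac{\theta2^\ell}\kappa\big(D^2(z,\bar z^\ell)+D^2(z,\bar z^{\ell-1})\big).
\end{aligned}$$
Therefore
$$\sum_{\ell=1}^L|X_\ell|\lesssim\frac\theta\kappa\sum_{\ell=0}^L2^\ell\,V(z,\bar z^\ell). \tag{10}$$

For large $\kappa$, the negative terms in (8) absorb (9) and (10). Taking expectations and using (3), we get
$$\mathbb E\,V(u,z^t)\le\mathbb E\,A_t. \tag{11}$$

*Telescoping.* Level $\ell<L$ divides the phase into $2^\ell$ blocks. For one block, let $\psi(z')$ be the average of $V(z',z^j)$ over its iterates. Let $\bar z_{\rm new}$ be the minimizer of $\psi$, which is the next center. The function $\psi$ is nonnegative and differs from $r$ by an affine function. Hence
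$$\psi(u)\ge\psi(\bar z_{\rm new})+V(u,\bar z_{\rm new})\ge V(u,\bar z_{\rm new}). \tag{12}$$
By (12), the average over the phase of $V(u,\bar z^\ell)-V(u,z^t)$ is at most $2^{-\ell}V(u,b)$. The level-$L$ term of $A_t$ telescopes directly and obeys the same bound.

So the average of $A_t$ is at most $\theta(L+1)V(u,b)\le V(u,b)/T$. Now use (11), and (12) at level $0$. This gives $\mathbb E\,V(u,b')\le V(u,b)/T$. By Lemma III.3(a) and $T=\kappa\Lambda$,
$$\mathbb E\,D^2(u,b')\lesssim\kappa^{-1}D^2(u,b). \tag{13}$$

*Movement of the equilibrium.* Put $u'=u(\xi')$. By Step 6 and (7),
$$\|\xi_i'-\xi_i\|\le(a_i/\kappa)\,\|q_i(b')-q_i(b)\| .$$
By (3) and the equilibrium condition for $u'$,
$$V(u,u')\le\langle G_\xi(u'),u'-u\rangle\le\langle J(u',\xi-\xi'),u'-u\rangle .$$
Lemma III.3 then gives
$$D^2(u,u')\lesssim\kappa^{-1}\big(D^2(u,b)+D^2(u,b')+D^2(u,u')\big).$$
For large $\kappa$, the last term can be moved to the left. The triangle inequality and (13) now yield
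$$\mathbb E\,D^2(u',b')\lesssim\kappa^{-1}D^2(u,b).$$
Taking $\kappa$ large proves the lemma. ∎

### C. Proof of Theorem III.7

**Parts (a) and (b).** By a volume argument, the unit ball of $\mathbb R^{d_i-1}$ contains at least $8^{d_i-1}$ points at mutual distance at least $1/8$. Lift them to a hemisphere of the unit sphere in $\mathbb R^{d_i}$, and let $u_i$ be uniform on the lifted points. Define
$$\varphi_i(x)=\frac{\mu_i}{30}\big(1-\langle u_i,x\rangle\big).$$
For (a), let $\varphi_i\le0$ be agent $i$'s only nontrivial constraint, and set all other data to zero. For (b), take $f_i=\varphi_i$ with independent $u_i$, and trivial constraints. These instances satisfy Assumption II.5.

In either case, agent $i$'s response has norm and Lipschitz constant at most $\mu_i/10$. Scaling its data to zero therefore takes at most $\mu_i/(10\tau_i)+1$ adjacent steps. With zero data for agent $i$, the output is independent of $u_i$. Group privacy gives
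$$\Pr\big(\|E_i\hat v-u_i\|<1/16\big)\le e^{d_i/10+1}\,8^{1-d_i}\le1/2 .$$
Outside this event $\varphi_i(E_i\hat v)\ge\mu_i/15360$, because $1-\langle u_i,x\rangle\ge\|x-u_i\|^2/2$ on the unit ball. Averaging over $u_i$ proves (a).

For (b), the optimum is zero. Let $X$ be the sum of $\mu_i$ over the agents with $\|E_i\hat v-u_i\|\ge1/16$. Then $X\le\sum_i\mu_i$ and $\mathbb EX\ge\frac12\sum_i\mu_i$. Hence $X\ge\frac14\sum_i\mu_i$ with probability at least $1/3$. The excess cost is at least $X/15360$, and averaging proves (b).

**Part (c).** Write $v=(v',v'')\in\mathbb R^d\times\mathbb R^d$. For $\|A\|\le1$ and a coordinate vector $\mathbf e_j$, take zero objectives and the equality constraints given by
$$g_1(v)=\tfrac B2(v''-Av'),\qquad g_2(v)=\tfrac B2(v'-\mathbf e_j/2).$$
These instances satisfy Assumption II.5. If both violations are at most $\eta$, then $\|2v''-A\mathbf e_j\|\le8\eta/B$.

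We may assume $\eta\le B/1600$. Let $N$ be a $d\times d$ standard Gaussian matrix, and put $A=80\eta N/(B\sqrt d)$. Since $\mathbb E\|N\|\le2\sqrt d$, the event $\mathcal F=\{\|N\|\le20\sqrt d\}$ has probability at least $0.9$. On $\mathcal F$ we have $\|A\|\le1$, and agent 1's data are within $1200\eta/\tau_1+1$ adjacent steps of those for $A=0$.

Given agent 1's message, run the rest of the protocol once for each $j$. For each $N\in\mathcal F$, run $j$ estimates column $j$ of $N$ to within $\sqrt d/10$ with probability at least $0.9$. By Markov's inequality, with probability at least $0.72$ the event $\mathcal F$ holds and at least half of the columns are estimated this well.

Now replace the message by one generated from $A=0$. The estimates become independent of $N$. A ball of radius $\sqrt d/10$ has standard Gaussian measure at most $(\sqrt e/10)^d$. So the same event now has probability at most
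$$2^d(\sqrt e/10)^{d^2/2}\le e^{-0.55d^2}.$$
Group privacy gives
$$0.72\le\exp\big(1200\,\epsilon_1\eta/\tau_1+1-0.55d^2\big).$$
For $d\ge2$ this implies $\eta\ge d^2\tau_1/(6000\,\epsilon_1)$. ∎
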